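# Feature Privacy Forces Sum Fusion in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature privacy requires a Vertical Federated Learning algorithm to hide the entire feature set of each of its $M$ parties. It was introduced for models that add the parties' embeddings and pass the sum to a server network. We prove that this architecture is unavoidable. Let the server fuse quantized embeddings using any class of bounded functions closed under negation. The model can be trained to every fixed accuracy with a Rényi budget of the smallest possible order, $1/M^2$, if and only if these functions are uniformly approximable by Lipschitz heads on one sum of bounded dimension. Necessity holds even for a trusted curator with unlimited data and computation. Sufficiency needs only the Poisson Binomial Mechanism and secure summation. When each party has influence $O(1/M)$, we also determine what a fixed budget of any size can train: exactly the sums of dimension $e^{o(M)}$. Finally, we find the optimal pure privacy budget for training sum models to global optimality, without convexity.

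## 1. Introduction

In Federated Learning, several data owners fit one model while their records stay where they are. In Vertical Federated Learning (VFL), the owners, called parties, hold different features of the same samples. Each party turns its features into an embedding, and a server fuses the embeddings into a prediction. Both the messages and the trained model depend on the features, so a formal guarantee such as Differential Privacy (DP) is needed.

Tran et al. (2025) proposed a guarantee specific to this setting. Their *feature privacy* treats everything that one party holds as a single protected unit. Their algorithm, PBM-VFL, shows the server only noisy sums of embeddings, so their model is a server network applied to a sum. This looks like a concession to cryptography, since sums are what secure aggregation computes. Other private VFL systems use concatenation, per-party heads or attention (Cacace-Soret et al., 2026). One might hope that stronger secure computation, or finer accounting, would carry feature privacy over to general models.

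We show that this is possible only for models that are already sums in disguise. The obstruction lies in the trained parameters themselves, so no protocol avoids it.

Our contributions are as follows.

1. We characterize the fusion classes that can be trained with a budget of order $1/M^2$. They are the Lipschitz heads on a sum of bounded dimension. Continuity, convexity and additivity are not assumed (Theorem 6.1).
2. We show that noisy sums are complete at this order. Every class that a trusted curator can train can also be trained using only the primitives of PBM-VFL (Theorem 6.1).
3. For Lipschitz fusion functions, we prove a dichotomy. Either the function is approximately a sum of dimension $e^{o(M)}$ and every positive budget suffices, or no fixed budget does (Theorem 6.2).
4. For 1-Lipschitz heads on $P$-dimensional sums and local classes of size $2^d$, the worst-case pure budget for excess risk $\delta$ is $\Theta(d\log P/(\delta^3M))$ (Theorems 6.3 and 6.10).

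**Related work.** Existing analyses of private VFL fix the form of the model or of the released messages. Tran et al. (2025) bound gradient norms for sum models. Auddy et al. (2026) obtain minimax rates for linear regression, and Cacace-Soret et al. (2026) calibrate noise for linear releases of embeddings. Valdeira et al. (2024) observe that concatenation followed by a linear layer can be rewritten as a sum. We derive a sum representation, with bounds on its dimension and Lipschitz constant, from privacy alone.

Feature privacy of a trained model is joint DP (Kearns et al., 2014), with a whole column as one record. The closest positive results come from that literature. Cummings et al. (2015) give jointly private algorithms for games that are assumed to depend on a sum. Cummings et al. (2016) turn short coordinating broadcasts into jointly private algorithms. Our algorithm combines the distributed multiplicative weights of the first paper with the selection step of the second. Our main contribution is the converse, for which we know of no precedent.

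The converse builds on two known ideas. Private learners have a reference distribution that links them to communication complexity (Beimel et al., 2013; Feldman and Xiao, 2015), and privacy limits information about independent inputs (McGregor et al., 2010). The conclusion resembles the universality of linear sketches (Li et al., 2014) and the low-complexity conditions of mean-field theory (Chatterjee and Dembo, 2016; Eldan, 2018). We do not use those results.

**Outline.** Sec. 2 collects known tools. Secs. 3 and 4 define the model and the privacy requirement. Sec. 5 gives the algorithm, and Sec. 6 the characterizations. Sec. 7 works through examples, and Sec. 8 concludes. The remaining proofs are in the appendix.

## 2. Background

Logarithms are natural, and $C,c>0$ denote universal constants.

### 2.1 Differential Privacy

Write $D_\alpha$ for the Rényi divergence (Mironov, 2017). A mechanism is *$\rho$-private* if its output laws on adjacent inputs satisfy $D_\alpha\le\alpha\rho$ for all $\alpha>1$. Their KL divergence is then at most $\rho$. It is *pure $\epsilon$-private* if their likelihood ratio is at most $e^\epsilon$.

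The parameter $\rho$ adds under composition and becomes $k^2\rho$ for inputs $k$ steps apart. Pure $\epsilon$-privacy implies $\rho=\epsilon^2/2$ (Bun and Steinke, 2016). A bound on $D_\alpha$ survives averaging over a common random input, because $e^{(\alpha-1)D_\alpha}$ is jointly convex.

### 2.2 Poisson Binomial Mechanism

In the Poisson Binomial Mechanism (PBM), a party holding $a_m\in[-1,1]$ draws from $\mathrm{Binom}(b,\frac12+\beta a_m)$, where $\beta\le\frac14$. Secure aggregation (Bonawitz et al., 2016) reveals only the total.

**Theorem 2.1** (Chen et al., 2022). *The total is $(Cb\beta^2/M)$-private with respect to one input. It gives an unbiased estimate of the mean of the $M$ inputs, with variance at most $1/(4Mb\beta^2)$.*

Thus a mean can be released with variance $\sigma^2$ at cost $C/(\sigma M)^2$.

### 2.3 Concentration and Packing

Let $\mathrm{dist}(z,z')$ be the number of coordinates in which two strings differ, divided by $M$. A function of strings is *$L$-Lipschitz* if it changes by at most $L\cdot\mathrm{dist}$.

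**Lemma 2.2** (McDiarmid and Marton; see Boucheron et al., 2013). *Let $f$ be an $L$-Lipschitz function of at most $M$ symbols, and let $\mu_0$ be a product law. For every $\gamma>0$ and every law $\mu$,*
$$\mu_0\big(|f-\mathbb E_{\mu_0}f|>\gamma\big)\le2e^{-2\gamma^2M/L^2},\qquad \mathbb E_\mu f-\mathbb E_{\mu_0}f\le L\sqrt{\frac{\mathrm{KL}(\mu\|\mu_0)}{2M}}.$$

A set $F\subset[-1,1]^n$ *shatters* a set of coordinates at margin $\eta$ if there are levels $a_i$ such that, for every sign pattern $\sigma$, some $f\in F$ has $\sigma_i(f_i-a_i)\ge\eta$ on those coordinates.

**Lemma 2.3** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *Let $0<\tau\le1$. Suppose the elements of $F\subset[-1,1]^n$ are pairwise at least $\tau$ apart in $\ell_\infty$, and $F$ shatters at most $D$ coordinates at margin $\tau/16$. Then $\log|F|\le C(D+1)\log^2(2n/\tau)$.*

## 3. Training Problem

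There are $M$ parties and a server. The data are $N$ independent samples $(x_1,\dots,x_M,y)$ from an unknown distribution. Party $m$ holds the column of values $x_m$, and the server holds the labels.

Party $m$ chooses a local model $h_m\in\mathcal H_m$, which maps $x_m$ to a quantized embedding in an alphabet $\Sigma$ of size $q\ge2$. The server chooses a *fusion function* $G:\Sigma^M\to[-1,1]$ from a closed class $\mathcal G$. The risk is
$$\mathcal L(G,h)=\mathbb E\,\ell\big(G(h_1(x_1),\dots,h_M(x_M)),y\big).$$
A *trainer* is a randomized map from datasets to models $(G,h)\in\mathcal G\times\prod_m\mathcal H_m$. It has *excess risk $\delta$* if, on every distribution, its expected risk is at most $\min\mathcal L+\delta$.

**Assumption 3.1** (Bounded loss). The loss takes values in $[0,2]$ and is 1-Lipschitz in the prediction.

**Assumption 3.2** (Finite local classes). Each $\mathcal H_m$ is finite.

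The second assumption covers neural networks with finite-precision weights. We call $\mathcal G$ *symmetric* if $\mathcal G=-\mathcal G$, that is, if the server can learn the sign of its output.

**Definition 3.3.** The class $\mathcal G$ has *sum form $(P,L,\gamma)$* if there are maps $e_m:\Sigma\to[-1,1]^P$ with the following property. Put
$$s(z)=\frac1M\sum_{m=1}^Me_m(z_m).$$
Every $G\in\mathcal G$ has a *head* $g:[-1,1]^P\to[-1,1]$, $L$-Lipschitz in $\ell_\infty$, such that $|G(z)-g(s(z))|\le\gamma$ for all $z\in\Sigma^M$.

Up to the normalization $1/M$, this is the PBM-VFL architecture with embeddings $e_m\circ h_m$. The content lies in the size of $P$ and $L$. For example, every $L$-Lipschitz $G$ has sum form $(q^M,L,0)$, by letting $s(z)$ list the distances from $z$ to all strings.

Our necessity results use only one simple learning problem.

**Definition 3.4.** In the *lookup problem with $d$ tokens*, each feature lies in $\Sigma\cup\{*_1,\dots,*_d\}$. A local model copies symbols of $\Sigma$ and maps each token $*_j$ to a trainable symbol. Labels are $\pm1$, and the loss is $|G-y|=1-yG$.

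For $d=1$, each party only learns how to fill in a missing value.

## 4. Privacy Goals

Following Tran et al. (2025), two datasets are adjacent if they differ only in one party's column. That party's own model stays with it and may depend freely on its features.

**Definition 4.1.** A trainer is *$\rho$-feature private* if, for every $m$, the output $(G,(h_{m'})_{m'\ne m})$ is $\rho$-private with respect to replacing column $m$. Pure feature privacy is defined in the same way.

This is the guarantee that the information flow of PBM-VFL provides. The server's view is private, and every other party computes its model from that view and its own data. The end-to-end accounting of Tran et al. applies parallel composition across samples. Replacing a column changes every sample, so we compose all sums sequentially instead. This does not affect the order in $M$.

**Definition 4.2.** The class $\mathcal G$ is *$(\rho,\delta,d)$-trainable* if, for some $N$, a $\rho$-feature private trainer has excess risk $\delta$ on the lookup problem with $d$ tokens.

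The trainer may see all the data, and there is no limit on samples, communication or time. We do not require privacy of labels or of individual samples.

## 5. Algorithm

Let $\mathcal G$ be finite, with sum form $(P,L,\gamma)$. Suppose $\log|\mathcal H_m|\le d$, where $d,L\ge1$. For $0<\delta\le1$, set
$$T=\Big\lceil\frac{32L^2d}{\delta^2}\Big\rceil,\quad \eta=\sqrt{\frac{2d}T},\quad J=|\mathcal G|(2P)^T,\quad n=\Big\lceil\frac{128\log(2J)}{\delta^2}\Big\rceil.$$
A *script* is a sequence $a=(a_1,\dots,a_t)$ of signed coordinate vectors of $\mathbb R^P$, with $0\le t<T$. It tells the parties, sample by sample, in which direction their sum is too large. There are at most $(2P)^T$ scripts, regardless of $M$.

**Algorithm 1: Script-VFL**

1. Split the data into $T$ teaching samples $x^1,\dots,x^T$ and $n$ validation samples.
2. For each script $a$, each party $m$ independently draws $h_m^a\in\mathcal H_m$ from
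$$\pi_m^a(h)\propto\exp\Big(-\eta\sum_{i\le|a|}a_i\cdot e_m(h(x_m^i))\Big).$$
3. Define the score of $(G,a)$ as the validation loss of the predictor $g(s(h^a(x)))$, where $g$ is the head of $G$.
4. Select $(G,a)$ in one of two ways.
   - *PBM version.* Release each coordinate of $s(h^a(x))$ by PBM, for every script and validation sample. Use variance $\sigma^2=\delta^2/(64L^2JnP)$. The server clips the estimates to $[-1,1]$ and minimizes the resulting score.
   - *Pure version.* A curator draws $(G,a)$ with probability proportional to $\exp(-\epsilon M\cdot\mathrm{score}/(4L))$.
5. Broadcast $a$. The server keeps $G$, and party $m$ keeps $h_m^a$.

If $M<32L^2\log(2P)/\delta^2$, use all tuples in $\prod_m\mathcal H_m$ in place of scripts. In that case there are at most $e^{Md}\le(2P)^T$ of them.

**Information Sharing.** In the PBM version, the server sees only noisy sums, and the parties see only the selected script.

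**Communication Cost.** The PBM version uses at most $JnP$ secure sums, each costing $O(\log(bM))$ bits per party. With the other parameters fixed, each party sends $O(\log M)$ bits. The dependence on those parameters is exponential, so the algorithm establishes feasibility and is not meant for deployment.

## 6. Analysis

### 6.1 Characterizations

In both theorems the alphabet is fixed and $M$ varies. Corollary 6.8 and Theorem 6.9 give bounds for a single $M$.

**Theorem 6.1.** *For any sequence $(\mathcal G_M)$ of symmetric fusion classes, the following are equivalent.*

1. *For every $\delta>0$ there is $K$ such that every $\mathcal G_M$ is $(K/M^2,\delta,1)$-trainable.*
2. *For every $\gamma>0$ there are $P,L$ such that every $\mathcal G_M$ has sum form $(P,L,\gamma)$.*
3. *For all $\delta>0$ and $d$ there are $K,N$ with the following property. For every $M$, every loss, and all local classes with $\log|\mathcal H_m|\le d$, excess risk $\delta$ is attained from $N$ samples by a $(K/M^2)$-feature private protocol that consists of PBM sums and one broadcast.*

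**Theorem 6.2.** *Fix $L$. For any sequence $(G_M)$ of $L$-Lipschitz fusion functions, the following are equivalent.*

1. *There is a finite $\rho$ such that, for all $\delta>0$ and $d$, the class $\{G_M\}$ is $(\rho,\delta,d)$-trainable for all large $M$.*
2. *For every $\gamma>0$ there are $L'$ and $P_M=e^{o(M)}$ such that $\{G_M\}$ has sum form $(P_M,L',\gamma)$.*
3. *For all $\epsilon,\delta>0$ and $d$, and all large $M$, excess risk $\delta$ is attained with pure $\epsilon$-feature privacy, for every loss and all local classes with $\log|\mathcal H_m|\le d$.*

### 6.2 Privacy and Accuracy of the Algorithm

**Theorem 6.3.** *The PBM version of Algorithm 1 is $\rho$-feature private with $\rho=C(LJnP)^2/(\delta M)^2$. The pure version, run with*
$$\epsilon=\frac{16L\log J}{\delta M}=O\Big(\frac{L^3d\log(2P)}{\delta^3M}+\frac{L\log|\mathcal G|}{\delta M}\Big),$$
*is pure $\epsilon$-feature private. Both have excess risk $\delta+2\gamma$.*

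The proof is in Appendix A.1.

### 6.3 Necessity at the Smallest Budget

We first show that privacy limits the number of distinguishable effects that a group of parties can have on the output. We then show that a continuous function with this property, for every group, is a function of a sum.

Fix $S\subseteq[M]$. A *context* is a pair $w=(G,z)$ with $G\in\mathcal G$ and $z\in\Sigma^{S^c}$. For $r,r'\in\Sigma^S$, write
$$w(r)=G(r,z),\qquad \Delta_S(r,r')=\max_w|w(r)-w(r')|.$$
Let $\mathrm{Cut}(\tau)$ be the maximum of $\log|R|$ over all $S$ and all $R\subseteq\Sigma^S$ whose elements are pairwise at least $\tau$ apart in $\Delta_S$.

**Lemma 6.4.** *Let $\mathcal G$ be symmetric and $(K/M^2,\delta,1)$-trainable, and fix $S$.*

*(a) For all $r_1,r_1',\dots,r_n,r_n'\in\Sigma^S$ and independent uniform signs $\sigma_t$,*
$$\mathbb E_\sigma\max_w\frac1n\sum_{t=1}^n\sigma_t\big(w(r_t)-w(r_t')\big)\le2\delta+\frac{3|S|}M\sqrt{\frac Kn}.$$

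*(b) There is a law $\nu$ on contexts such that $\Delta_S(r,r')\ge64\delta$ implies*
$$\nu\{w:|w(r)-w(r')|\ge32\delta\}\ge e^{-2K}/4.$$

*Proof.* A trained model determines a context, namely its fusion function and the symbols that the parties outside $S$ assign to $*$. Let $\nu$ be the law of this context when every feature is $*$ and the labels are uniform.

Given the pairs $(r_t,r_t')$, consider the following distribution. Draw $t\in[n]$ and $y\in\{\pm1\}$ uniformly and independently. The parties in $S$ receive $r_t$ if $y=1$, and $r_t'$ otherwise. All other parties receive $*$. A model with context $w$ has risk $1-\Phi(w)/2$, where
$$\Phi(w)=\frac1n\sum_t\big(w(r_t)-w(r_t')\big).$$
Hence the law $Q$ of the trained context satisfies
$$\mathbb E_Q\Phi\ge\max_w\Phi(w)-2\delta.\tag{1}$$
Couple this dataset with the one defining $\nu$ by using the same labels. They differ only in the columns of $S$, and the context contains no local model from $S$. Group privacy therefore gives
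$$D_\alpha(Q\|\nu)\le\alpha K_S,\qquad K_S=K|S|^2/M^2.\tag{2}$$

For (a), exchange $r_t$ and $r_t'$ whenever $\sigma_t=-1$, obtaining $\Phi_\sigma$ and $Q_\sigma$. For every $\lambda>0$, the variational formula for KL and Hoeffding's lemma give
$$\lambda\,\mathbb E_\sigma\mathbb E_{Q_\sigma}\Phi_\sigma\le K_S+\log\mathbb E_{w\sim\nu}\mathbb E_\sigma e^{\lambda\Phi_\sigma(w)}\le K_S+2\lambda^2/n.$$
So $\mathbb E_\sigma\mathbb E_{Q_\sigma}\Phi_\sigma\le\sqrt{8K_S/n}$, and (1) proves (a).

For (b), take $n=1$. By symmetry, $\max\Phi=\Delta_S(r,r')$. By (1) and Markov's inequality, the event $A=\{\Phi\ge32\delta\}$ has $Q(A)\ge1/2$. Cauchy–Schwarz and (2) with $\alpha=2$ give $Q(A)^2\le e^{2K}\nu(A)$. ∎

Apply (a) with $n=1$ and with $S$ the set on which two strings differ. This shows that privacy forces approximate continuity:
$$|G(z)-G(z')|\le2\delta+3\sqrt K\,\mathrm{dist}(z,z')\qquad\text{for all }G\in\mathcal G.\tag{3}$$
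In particular, a budget of $o(1/M^2)$ allows only nearly constant functions.

**Lemma 6.5.** *Under the hypotheses of Lemma 6.4, with $K\ge1$ and $0<\delta\le1/64$,*
$$\mathrm{Cut}(64\delta)\le\exp(CK/\delta^2).$$
*If $\mathcal G=\{G,-G\}$, then $\mathrm{Cut}(64\delta)\le C(K/\delta)^3$.*

The proof, in Appendix A.2, samples contexts using (b) and bounds shattering using (a).

We now turn to the structure of the functions. Identify symbols with coordinate vectors of $\mathbb R^q$, and use the inner product $\langle v,v'\rangle=\frac1M\sum_mv_m\cdot v_m'$, with norm $\|\cdot\|$. For a product law $p=(p_1,\dots,p_M)$, write $G(p)=\mathbb E_{z\sim p}G(z)$.

Fix $0<\gamma\le1\le L$, put $k=\lceil qL^2/\gamma^2\rceil$, and suppose that
$$|G(z)-G(z')|\le\gamma+L\,\mathrm{dist}(z,z')\qquad\text{for all }G\in\mathcal G\text{ and all }z,z'.\tag{4}$$
A *witness* is a triple $(G,z,z')$ with $G(z)-G(z')>10\gamma$. Its *direction* is $v=z-z'$. A family of witnesses is *spread* if $|\langle v^i,v^j\rangle|\le1/k$ for all $i\ne j$.

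By (4), every witness satisfies
$$1/k<18\gamma/L<2\,\mathrm{dist}(z,z')=\langle v,v\rangle\le2.$$
The directions in a spread family are therefore distinct, so it has at most $q^{2M}$ members.

**Lemma 6.6.** *Assume (4). If every spread family has at most $P$ members, where $P\ge1$, then $\mathcal G$ has sum form $(P,2k,10\gamma)$.*

*Proof.* Take a maximal spread family and put $s(z)=(\langle v^j,z\rangle)_j$, padded with zeros. This is a normalized sum of embeddings with entries in $\{-1,0,1\}$.

Every witness has $\|s(z)-s(z')\|_\infty>1/k$. For members of the family this follows from $\langle v,v\rangle>1/k$, and for all others it follows from maximality. Since $|G|\le1$, we obtain, for all $G,z,z'$,
$$|G(z)-G(z')|\le10\gamma+2k\|s(z)-s(z')\|_\infty.$$
The head
$$g(a)=\min\Big\{1,\ \min_z\big[G(z)+2k\|a-s(z)\|_\infty\big]\Big\}$$
is then $2k$-Lipschitz and satisfies $G-10\gamma\le g\circ s\le G$. ∎

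**Theorem 6.7** (Structure theorem). *If (4) holds, then $\mathcal G$ has sum form $(P,2k,10\gamma)$ with*
$$\log P\le2k^3\big(\mathrm{Cut}(\gamma/k)+1\big).$$

*Proof.* The idea is to splice together $k$ witnesses that no context can tell apart. The spliced pair keeps the original gap. But a random splice averages the $k$ directions, and nearly orthogonal directions have a small average.

Put $E=\mathrm{Cut}(\gamma/k)$ and $P_0=ke^{2kE}$, which is an integer. Since $k\ge2$,
$$\log P_0\le k\log(4P_0^k)\le2k^3(E+1).$$
If $2qM\le k\log(4P_0^k)$, the bound $q^{2M}$ and Lemma 6.6 finish the proof. Assume otherwise. We show that there is no spread family $(G^i,z^i,z'^i)_{i\le P_0}$.

*Step 1: a random partition.* Assign each party independently and uniformly to one of $k$ groups $S_1,\dots,S_k$. For $I=(i_1,\dots,i_k)\in[P_0]^k$, let $z^I$ agree with $z^{i_j}$ on $S_j$ for every $j$. Then $z^I$ has the product law $\bar z^I=\frac1k\sum_jz^{i_j}$. Define $z'^I$ and $\bar z'^I$ likewise.

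For $G\in\mathcal G$, the function $\widetilde G(z)=\min_{z'}[G(z')+L\,\mathrm{dist}(z,z')]$ is $L$-Lipschitz, and (4) gives $0\le G-\widetilde G\le\gamma$. Apply Lemma 2.2 to these functions and take a union bound. The inequalities
$$|G^{i_1}(z^I)-G^{i_1}(\bar z^I)|\le2\gamma,\qquad|G^{i_1}(z'^I)-G^{i_1}(\bar z'^I)|\le2\gamma\tag{5}$$
hold for all $I$, except with probability at most
$$4P_0^ke^{-2\gamma^2M/L^2}\le4P_0^ke^{-2qM/k}<1.$$
Fix a partition for which they all hold.

*Step 2: indistinguishable witnesses.* For each $j$, a maximal $(\gamma/k)$-separated set splits $\Sigma^{S_j}$ into at most $e^E$ cells of $\Delta_{S_j}$-diameter at most $2\gamma/k$. Label witness $i$ by the cells of the $2k$ restrictions $z^i_{S_j}$ and $z'^i_{S_j}$. There are at most $e^{2kE}$ labels, so some $k$ distinct witnesses share one. Call them $I=(i_1,\dots,i_k)$, and put $G=G^{i_1}$.

Change $z^{i_1}$ into $z^I$ one group at a time. Each change stays within a cell, so it moves $G$ by at most $2\gamma/k$. The same holds for the primed strings. Together with (5), this gives
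$$G(\bar z^I)-G(\bar z'^I)>10\gamma-4\gamma-4\gamma=2\gamma.\tag{6}$$

*Step 3: the average is small.* Because the family is spread,
$$\|\bar z^I-\bar z'^I\|^2=\Big\|\frac1k\sum_jv^{i_j}\Big\|^2\le\frac3k.$$
Couple the two product laws optimally in each coordinate. By (4) and Cauchy–Schwarz,
$$G(\bar z^I)-G(\bar z'^I)\le\gamma+\frac L{2M}\sum_m\|\bar z^I_m-\bar z'^I_m\|_1\le\gamma+\frac L2\sqrt{\frac{3q}k}<2\gamma.$$
This contradicts (6). Lemma 6.6 now applies with $P=P_0$. ∎

**Corollary 6.8.** *Let $\mathcal G$ be symmetric, $0<\gamma\le1$ and $K_1,K_2\ge1$. Put $k=\lceil9qK_1/\gamma^2\rceil$ and $\delta=\gamma/(64k)$. Suppose $\mathcal G$ is both $(K_1/M^2,\gamma/2,1)$-trainable and $(K_2/M^2,\delta,1)$-trainable. Then it has sum form $(P,2k,10\gamma)$ with $\log P\le\exp(CK_2/\delta^2)$. If $\mathcal G=\{G,-G\}$, then*
$$\log P\le C(kK_2/\delta)^3.$$

*Proof.* The first trainer and (3) give (4) with $L=3\sqrt{K_1}$. The second trainer and Lemma 6.5 bound $\mathrm{Cut}(\gamma/k)$. Apply Theorem 6.7. ∎

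*Proof of Theorem 6.1.* Corollary 6.8 shows that 1 implies 2, since its bounds do not involve $M$. Statement 1 is a special case of 3.

Assume 2. The $L$-Lipschitz heads on $[-1,1]^P$ split into finitely many sets of uniform diameter at most $\gamma$, and the number of sets depends only on $P,L,\gamma$. For each set that contains the head of a member of $\mathcal G_M$, keep one such member. This gives a subclass of bounded size that approximates $\mathcal G_M$ within $3\gamma$. Run the PBM version of Algorithm 1 on it, with accuracy parameter $\gamma$. By Theorem 6.3, the excess risk is at most $6\gamma$, the sample size is bounded, and the budget is $O(1/M^2)$. This proves 3. ∎

### 6.4 Necessity at Any Fixed Budget

When $\rho$ is constant, group privacy over a constant fraction of the parties is too weak to use. We bound spread families in a different way.

**Theorem 6.9.** *Let $0<\gamma\le1\le L$ and $k=\lceil qL^2/\gamma^2\rceil$. If $G$ is $L$-Lipschitz and $\{G\}$ is $(\rho,\delta,d)$-trainable, then $\{G\}$ has sum form $(P,2k,10\gamma)$ with*
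$$\log P\le Cqk^2\Big[\Big(\delta^2+\frac\rho d\Big)M+1\Big].$$

The proof is in Appendix A.3. Privacy implies that random noise barely moves $G$, even at a point chosen after seeing the noise. An exponentially large spread family would let us hide a direction that does move $G$ inside such noise.

*Proof of Theorem 6.2.* Assume 1, fix $\gamma$, and let $P_M$ be the least $P$ for which $\{G_M\}$ has sum form $(P,2k,10\gamma)$. Theorem 6.9 gives
$$\limsup_M\frac{\log P_M}M\le Cqk^2(\delta^2+\rho/d)$$
for all $\delta$ and $d$. So $\log P_M=o(M)$, which is 2. Under 2, the pure budget in Theorem 6.3 tends to zero, which gives 3. Finally, 3 implies 1. ∎

### 6.5 Tradeoffs

For classes $\{G_M,-G_M\}$, Corollary 6.8 and the pure version of Theorem 6.3 are both polynomial. The equivalence therefore persists between the two regimes above. For example, a budget $\rho=M^{-2+o(1)}$ suffices at every fixed accuracy exactly when, for every fixed $\gamma$, a sum form exists with $L$ and $\log P$ both $M^{o(1)}$.

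Among sum models, the pure budget of Algorithm 1 is optimal simultaneously in the number of parties, the embedding dimension, the local model size and the accuracy.

**Theorem 6.10.** *Let $R,d\ge1$ be integers and $0<\delta\le c$. For infinitely many $M$, there are a function of sum form $(2^R,1,0)$ and local classes of size $2^d$ for which every pure $\epsilon$-feature private trainer with excess risk $\delta$ under absolute loss has*
$$\epsilon\ge\frac{c\,dR}{\delta^3M}.$$

The proof is in Appendix A.4.

## 7. Examples

Take $\Sigma=\{\pm1\}$. In all three examples, each party has influence $O(1/M)$, so sensitivity alone does not distinguish them.

**Dense layer.** Concatenate the embeddings, apply a linear layer of fixed width with weights bounded by $1/M$, and then apply a network with a fixed Lipschitz constant. This has sum form with bounded parameters, so $\rho=O(1/M^2)$ suffices.

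**Max pooling.** Let $G(z)=\max_j|(Hz)_j|/M$, where $H$ is the Sylvester–Hadamard matrix of order $M$. This has sum form $(M,1,0)$, so $\rho=O(\log^2M/M^2)$ suffices for fixed $d$ and $\delta$.

The order $1/M^2$ is unattainable. For distinct rows $r,r'$ of the matrix of order $M/2$, we have $G(r,r)=1$ and $G(r',r)=1/2$. Thus $\mathrm{Cut}(1/2)\ge\log(M/2)$. By Lemma 6.5, training $\{G,-G\}$ to excess risk $1/128$ requires $\rho\ge c(\log M)^{1/3}/M^2$ for large $M$.

**Neighbor interactions.** Let $G(z)=\frac2M\sum_{j\le M/2}z_{2j-1}z_{2j}$, as when the server compares adjacent image patches and then averages. This function is 4-Lipschitz. Take $S$ to be the odd parties in inequality (8) of Appendix A.3. Its left side equals 1, so
$$\delta\ge\frac12-\sqrt{\frac{2\rho}d}.$$
Excess risk below $1/4$ requires a budget proportional to the number of local parameters, however many parties and samples there are.

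## 8. Conclusion

We characterized the fusion classes that admit feature privacy at the smallest possible budget, and the Lipschitz fusion functions that admit it at any fixed budget. In both cases the answer is a Lipschitz head on a sum of bounded embeddings. The architecture of PBM-VFL is thus a consequence of its privacy goal.

Our results concern quantized embeddings, worst-case distributions, and trainers that output a model of the prescribed architecture. We leave open the fixed-budget regime for non-Lipschitz fusion, the weaker requirement that each local model be private only on its own, and efficient training.

## A. Proofs

### A.1 Proof of Theorem 6.3

*Privacy.* Fix the random coins used in step 2. Replacing column $m$ affects only party $m$'s embeddings. It therefore changes one input to each sum, and each score by at most $2L/M$. Theorem 2.1, composed over at most $JnP$ sums, gives the first claim. The exponential mechanism (McSherry and Talwar, 2007) gives the second. The other parties' models are functions of the selected script and their own data and coins, so they add no privacy loss.

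*A good candidate exists.* Replace every $G$ by $g\circ s$. This changes excess risks by at most $2\gamma$. Let $(G^*,h^*)$ be optimal after the replacement, and put $s^*(x)=s(h^*(x))$. If the algorithm uses all tuples, this model is itself a candidate.

Otherwise, define a script inductively, for the analysis only. Given $a_{<t}$, put
$$\bar s_t(x)=\frac1M\sum_m\mathbb E_{h\sim\pi_m^{a_{<t}}}\,e_m(h(x_m)),$$
and choose $a_t$ so that
$$a_t\cdot\big(\bar s_t(x^t)-s^*(x^t)\big)=\|\bar s_t(x^t)-s^*(x^t)\|_\infty.$$
Along this script, each party runs exponential weights with losses in $[-1,1]$. Its regret against $h_m^*$ is at most $d/\eta+\eta T/2=\sqrt{2dT}$ (Cesa-Bianchi and Lugosi, 2006). Averaging over parties gives
$$\sum_{t=1}^T\|\bar s_t(x^t)-s^*(x^t)\|_\infty\le\sqrt{2dT}.$$
The function $\bar s_t$ is independent of $x^t$. Hence, for a uniform $t\in[T]$ and a fresh sample $x$,
$$\mathbb E\|\bar s_t(x)-s^*(x)\|_\infty\le\sqrt{2d/T}\le\delta/(4L).$$
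The parties draw their models independently, so Hoeffding's maximal inequality gives
$$\mathbb E\|s(h^{a_{<t}}(x))-\bar s_t(x)\|_\infty\le\sqrt{2\log(2P)/M}\le\delta/(4L).$$
The best candidate therefore has expected excess risk at most $\delta/2$.

*Selection.* There are at most $J$ candidates, all independent of the validation samples. The expected largest difference between score and risk is at most $\sqrt{2\log(2J)/n}\le\delta/8$. This contributes $\delta/4$.

In the pure version, the expected selected score exceeds the minimum by at most $4L\log J/(\epsilon M)=\delta/4$. In the PBM version, the expected largest error among the released means is at most $\sigma\sqrt{JnP}=\delta/(8L)$. Selection again loses at most $\delta/4$. The contributions add up to $\delta$. ∎

### A.2 Proof of Lemma 6.5

Let $R\subseteq\Sigma^S$ be $64\delta$-separated, with $|R|\ge2$. Draw $n=\lceil8e^{2K}\log|R|\rceil$ contexts independently from $\nu$. By Lemma 6.4(b), the probability that no drawn context separates a given pair by $32\delta$ is at most $|R|^{-2}$. So we can fix contexts for which the vectors $(w_i(r))_{i\le n}$, $r\in R$, are pairwise at least $32\delta$ apart.

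Let $D$ be the largest number of coordinates that these vectors shatter at margin $2\delta$. Lemma 2.3 gives
$$\log|R|\le C(D+1)\big(2K+\log(1/\delta)+\log\log|R|\big)^2,$$
and hence
$$\log|R|\le C(D+1)\Big(K+\log\frac{D+1}\delta\Big)^2.\tag{7}$$
It remains to bound $D$. We may assume $D\ge2$.

*General classes.* Put $n_1=\lfloor\log_2D\rfloor$, and index $2^{n_1}$ of the shattered contexts as $w_\sigma$, with $\sigma\in\{\pm1\}^{n_1}$. For each $t\le n_1$, choose $r_t$ realizing the pattern $(\sigma_t)_\sigma$, and $r_t'$ realizing its negative. Then
$$\sigma_t\big(w_\sigma(r_t)-w_\sigma(r_t')\big)\ge4\delta\qquad\text{for all }\sigma,t.$$
Lemma 6.4(a) gives $4\delta\le2\delta+3\sqrt{K/n_1}$, so $n_1\le9K/(4\delta^2)$. Substituting $D<2^{n_1+1}$ into (7) proves the first bound.

*The class $\{G,-G\}$.* Negating a coordinate preserves shattering, so we may write the shattered contexts as $(G,z_i)$, with levels $a_i$. Put $n_1=\lfloor D/2\rfloor$. For every $\sigma\in\{\pm1\}^{n_1}$, some $r\in R$ satisfies
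$$\sigma_t\big(G(r,z_{2t-1})-G(r,z_{2t})\big)\ge4\delta+\sigma_t(a_{2t-1}-a_{2t})\qquad\text{for all }t.$$
The last term has mean zero over $\sigma$. Apply Lemma 6.4(a) to the set $S^c$, for which $(G,r)$ is a context, with the pairs $(z_{2t-1},z_{2t})$. Again $n_1\le9K/(4\delta^2)$. Now $D+1\le7K/\delta^2$, and (7) proves the second bound. ∎

### A.3 Proof of Theorem 6.9

We may assume $\gamma\le1/5$, since otherwise there are no witnesses. Let $u$ be the uniform product law, and put
$$\Gamma=2\delta+L\sqrt{\rho/(2d)},\qquad\lambda=\gamma/L.$$

*Step 1: no context correlates with noise.* We claim that for every $S$,
$$\mathbb E_{\xi\sim u}\max_{z\in\Sigma^{S^c}}\big[G(\xi_S,z)-G(u_S,z)\big]\le\Gamma.\tag{8}$$
Draw $\xi^1,\dots,\xi^d\in\Sigma^S$ independently and uniformly. Given these strings, generate a sample as follows. Draw $j\in[d]$ and $y\in\{\pm1\}$ uniformly and independently. Parties outside $S$ receive $*_j$. Parties in $S$ receive $\xi^j$ if $y=1$, and a fresh uniform string otherwise.

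Let $z^j$ be the symbols that the parties outside $S$ assign to $*_j$, and put $Z=(z^j)_{j\le d}$. The risk is
$$1-\frac1{2d}\sum_j\big[G(\xi^j,z^j)-G(u_S,z^j)\big].$$
Each $z^j$ can be optimized separately. Accuracy therefore makes the expected average of the brackets at least the left side of (8), minus $2\delta$.

Write $\Xi_m=(\xi_m^j)_{j\le d}$ and $\Xi=(\Xi_m)_{m\in S}$. Changing $\Xi_m$ changes only column $m$. Privacy and convexity of KL give $I(\Xi_m;Z\mid\Xi_{-m})\le\rho$. By independence,
$$\sum_jI(\xi^j;Z)\le I(\Xi;Z)\le\sum_{m\in S}I(\Xi_m;Z\mid\Xi_{-m})\le\rho M.$$
Apply Lemma 2.2 to the law of $\xi^j$ given $Z$, and then Jensen's inequality. The expected average of the brackets is at most $L\sqrt{\rho/(2d)}$. This proves (8).

*Step 2: a test function.* For $\xi\in\Sigma^M$, define
$$W(\xi)=\max_p\big[G((1-\lambda)p+\lambda\xi)-G((1-\lambda)p+\lambda u)\big],$$
where $p$ ranges over product laws. The function $W$ is Lipschitz with constant $\lambda L=\gamma$. If $S$ contains each party independently with probability $\lambda$, the bracket equals
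$$\mathbb E_S\big[G(\xi_S,p_{S^c})-G(u_S,p_{S^c})\big].$$
So (8) gives $\mathbb E_uW\le\Gamma$.

*Step 3: the test detects every witness.* Call $t\in(0,1/q]$ *admissible* if $n=(1-\lambda)/(\lambda t)$ is an integer. For a witness with direction $v=z-z'$, the vector $u+tv$ is then a product law. We have
$$G((1-\lambda)z+\lambda u)-G((1-\lambda)z'+\lambda u)>10\gamma-2\lambda L=8\gamma.$$
Divide the segment between these two arguments into $n$ steps, each equal to $\lambda tv$. One step increases $G$ by at least $8\gamma/n\ge8\gamma\lambda t$. Write its starting point as $(1-\lambda)p+\lambda u$, and use this $p$ in the definition of $W$. Since $G$ is affine in each party's marginal,
$$\mathbb E_{u+tv}W\ge8\gamma\lambda t.\tag{9}$$

*Step 4: a large spread family is undetectable.* Suppose a spread family has $P\ge e^{2qt^2M}$ members. Let $\mu$ be the uniform mixture of the product laws $u+tv^i$. Then
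$$\mathbb E_u\Big(\frac{d\mu}{du}\Big)^2=\frac1{P^2}\sum_{i,j}\prod_m\big(1+qt^2v_m^i\cdot v_m^j\big)\le e^{qt^2M/k}+\frac{e^{2qt^2M}}P\le2e^{qt^2M/k}.$$
Since $q/k\le\lambda^2$, we get $\mathrm{KL}(\mu\|u)\le\lambda^2t^2M+1$. Lemma 2.2 and (9) give
$$8\gamma\lambda t\le\mathbb E_\mu W\le\Gamma+\gamma\lambda t+\gamma/\sqrt M.$$
Therefore
$$t\le t_0:=\frac{L(\Gamma+\gamma/\sqrt M)}{7\gamma^2}.$$

If $2t_0\le1/q$, there is an admissible $t\in(t_0,2t_0]$, so every spread family has at most $e^{8qt_0^2M}$ members. Otherwise, it has at most $q^{2M}\le e^{8q^3t_0^2M}$ members. In both cases, Lemma 6.6 applies with
$$\log P\le8q^3t_0^2M\le Cqk^2\big[(\delta^2+\rho/d)M+1\big].\qquad∎$$

### A.4 Proof of Theorem 6.10

Let $n$ be the power of 4 with $1/(128\delta)<\sqrt n\le1/(64\delta)$. For small $c$, we have $n\ge64$. Let $H$ be a Hadamard matrix of order $n$, and put $U=H/\sqrt n$.

*The model.* Take $\Sigma=\{\pm1\}$ and $M=R\kappa(n+8\sqrt n)$, for any integer $\kappa\ge1$. Split the parties into equal blocks $B_1,\dots,B_R$, and put
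$$G(z)=\frac1M\sum_{a=1}^R\Big|\sum_{m\in B_a}z_m\Big|.$$
This is the maximum of $2^R$ signed averages, so it has sum form $(2^R,1,0)$. Features are pairs $(j,\zeta)\in\{0,\dots,d\}\times\{\pm1\}$. The local models are $h_\theta(j,\zeta)=\theta_j\zeta$, where $\theta_0=1$ and $\theta_1,\dots,\theta_d\in\{\pm1\}$. All labels are $-1$, so the loss is $1+G$.

*The distribution.* Each block contains $\kappa$ parties of each type $l\in[n]$, and $8\kappa\sqrt n$ *sources*. Choose a uniform secret $\phi=(\phi^{a,j})_{a\le R,\,j\le d}$, with $\phi^{a,j}\in\{\pm1\}^n$.

To generate a sample, draw $(j,i)$ uniformly from $[d]\times[n]$. Parties of type $l$ receive $(j,H_{il})$. The sources in block $a$ receive features $(0,\pm1)$ whose signs add up to
$$-\kappa\sqrt n\;\mathrm{clip}\big((U\phi^{a,j})_i\big),$$
where clip projects onto $[-8,8]$. This is possible because the target is an even integer whose magnitude is at most the number of sources, which is also even.

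*Accuracy reveals the secret.* Let $\hat\phi_l^{a,j}$ be the average of the trained values $\theta_j$ over the parties of type $l$ in block $a$. Let $U$ act on each pair $(a,j)$ separately, and write $|\cdot|_{\rm av}$ for the mean absolute entry. The risk is
$$1+\frac{|U\hat\phi-\mathrm{clip}(U\phi)|_{\rm av}}{\sqrt n+8}.$$
The entries of $U\phi$ have mean square 1, and $(|x|-8)_+\le x^2/32$. Hence $|U\phi-\mathrm{clip}(U\phi)|_{\rm av}\le1/32$. Comparing with the model $\hat\phi=\phi$, excess risk $\delta$ implies
$$\mathbb E|U(\hat\phi-\phi)|_{\rm av}\le\delta(\sqrt n+8)+\frac1{16}\le\frac18.$$
So the event $A=\{|U(\hat\phi-\phi)|_{\rm av}\le1/4\}$ has probability at least $1/2$.

*Privacy hides the secret.* Replace all source columns by a fixed column. Then $\hat\phi$ is independent of $\phi$. For fixed $\hat\phi$, the function $\phi\mapsto|U(\hat\phi-\phi)|_{\rm av}$ is convex and $(Rdn)^{-1/2}$-Lipschitz in $\ell_2$. By symmetry and Khintchine's inequality, its mean is at least $1/\sqrt2$.

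Talagrand's inequality states that a convex 1-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$ (see Boucheron et al., 2013). So $A$ now has probability at most $Ce^{-cRdn}$.

There are at most $8M/\sqrt n$ sources, and $\hat\phi$ involves none of their models. Group privacy gives
$$\frac12\le C\exp\Big(\frac{8\epsilon M}{\sqrt n}-cRdn\Big).$$
For $\delta$ below a universal constant, this yields $\epsilon M\ge c'Rdn^{3/2}\ge c''Rd/\delta^3$. ∎
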